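# Computational Complexity of Model Selection for Large Margin Classification With Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a support vector machine is a convex problem once the kernel is given. The kernel itself is usually tuned by heuristics, and Maibing and Igel (2015) asked how hard this model selection step is. We answer the question for the Gaussian kernel with one scaling factor per feature. Suppose that some choice of the $n$ scaling factors separates the data distribution with margin $1/n$. Unless NP = RP, no polynomial-time method can be guaranteed to find scaling factors for which any kernel expansion over a training set of polynomial size has classification error below $1/2-\varepsilon$. This holds for every selection criterion, loss function and regularizer, and for arbitrarily large coefficients. Under the randomized exponential time hypothesis, time $2^{n^{1-o(1)}}$ is necessary. As a consequence, it is NP-hard under randomized reductions to decide whether the best margin bound for $\ell$ examples is at most $\ell^{-1/2+\varepsilon}$ or at least $1/2-\varepsilon$, even for the hinge loss.

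## 1 INTRODUCTION

Kernel methods split learning into two problems, choosing a hypothesis class and fitting a hypothesis from it. Consider a sample $S=((\boldsymbol x_1,y_1),\dots,(\boldsymbol x_\ell,y_\ell))$ of independent draws from a distribution $D$ on $\mathbb R^n\times\{-1,1\}$. The risk of a hypothesis $h:\mathbb R^n\to\mathbb R$ is $R^{0\text{-}1}(h)=\Pr_D[\operatorname{sgn}h(\boldsymbol x)\ne y]$, where $\operatorname{sgn}0=1$. A standard family of kernels is

$$K_{\boldsymbol\theta}(\boldsymbol x,\boldsymbol x')=\exp\Big(-\sum_{j=1}^n\theta_j(x_j-x'_j)^2\Big),\qquad \boldsymbol\theta\in[0,\infty)^n .$$

For fixed *scaling factors* $\boldsymbol\theta$, a support vector machine (SVM) is trained by convex optimization. Tuning $\boldsymbol\theta$, also called automatic relevance determination, is statistically cheap (Srebro and Ben-David, 2006). In practice it is done by gradient descent on a generalization bound or another estimate of the risk (Chapelle et al., 2002; Glasmachers and Igel, 2010). Such criteria have multiple local optima (Gold and Sollich, 2003), unlike the convex problem of weighting a finite list of kernels (Lanckriet et al., 2004).

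Maibing and Igel (2015) asked for the complexity of deciding whether some hypothesis class makes a generalization bound small. They proved that minimizing a margin bound is NP-hard for linear hypotheses and the ramp loss. Their reduction fixes the class, so the hardness comes from the non-convex loss. The same is true of other lower bounds for learning halfspaces with a margin (Ben-David and Simon, 2000; Diakonikolas et al., 2019). Maibing and Igel left the hinge loss and non-linear kernels open. They suggested that model selection itself may be hard, which would justify the heuristics.

Several results point in this direction. Finding a smallest sufficient set of features is NP-hard (Davies and Russell, 1994; Amaldi and Kann, 1998), but an SVM is not required to use few features. Regularization paths can be exponentially long (Gärtner et al., 2012), and tuning the Lasso to validation loss exactly zero is weakly NP-hard (Sharma, 2026). Neither fact excludes finding a reasonably good model. Efficient tuning of $\boldsymbol\theta$ would also bear on the open problem of learning functions of $\log n$ relevant variables (Mossel et al., 2004), but that problem can be solved in time $n^{O(\log n)}$. We know of no earlier NP-hardness result for the risk attainable by tuning the scaling factors.

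We prove that it is NP-hard to find scaling factors that do better than guessing, even when perfect ones exist. The result concerns the risk itself, so it applies to all selection criteria at once.

The reduction splits the label into secret shares that are stored in the features. Secret sharing was used for NP-hardness of learning by Hirahara (2022). In our setting, however, the classifier may have far more parameters than are needed to describe $D$, may use all features, and may have an arbitrarily small margin. Arguments based on description length or on norms therefore do not apply. Our main tool, Lemma 3.5, shows that a Gaussian kernel expansion with well-separated centers resolves fine detail only along the few features with the largest scaling factors, whatever its coefficients are.

Section 2 states the results, section 3 gives the reduction, and section 4 derives the consequences for generalization bounds and shows that the gaps are essentially optimal.

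## 2 MAIN RESULT

Let $\mathcal F_{\boldsymbol\theta}$ be the reproducing kernel Hilbert space of $K_{\boldsymbol\theta}$, with norm $\|\cdot\|_{\boldsymbol\theta}$. Let $R_S^{\rm hinge}(f)$ and $R_S^{\rm ramp}(f)$ be the averages over $S$ of $\max(0,1-yf(\boldsymbol x))$ and of the same quantity truncated at 1. For Gaussian kernels, the bound studied by Maibing and Igel takes the following form.

**Theorem 2.1** (Corollary 5.1, Mohri et al., 2012)**.** *Fix $\boldsymbol\theta$ and $\lambda,\rho,\delta>0$. With probability at least $1-\delta$, all $f\in\mathcal F_{\boldsymbol\theta}$ with $\|f\|_{\boldsymbol\theta}\le\lambda$ satisfy*

$$R^{0\text{-}1}(f)\le R_S^{\rm ramp}(f/\rho)+\frac{2\lambda}{\rho\sqrt\ell}+3\sqrt{\frac{\log(2/\delta)}{2\ell}} .$$

We call $D$ *separable* if there are $\boldsymbol\theta$ and $f\in\mathcal F_{\boldsymbol\theta}$ with $\|f\|_{\boldsymbol\theta}\le n$ and $yf(\boldsymbol x)\ge1$ on the support of $D$. Given this $\boldsymbol\theta$, margin maximization achieves risk $O(n/\sqrt\ell)$. The *kernel expansions* over $S$ are

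$$\mathcal H_{\boldsymbol\theta}(S)=\Big\{\boldsymbol x\mapsto b+\sum_{i=1}^\ell\alpha_iK_{\boldsymbol\theta}(\boldsymbol x_i,\boldsymbol x)\ \Big|\ \boldsymbol\alpha\in\mathbb R^\ell,\ b\in\mathbb R\Big\}.$$

This class contains the outputs of hard- and soft-margin SVMs, ramp loss SVMs, kernel ridge regression and kernel logistic regression, for all values of the regularization parameter.

**Definition 2.2** (Weak Selection of a Gaussian Kernel (Select-Gauss))**.** Fix an integer $A\ge2$ and $0<\varepsilon<1/4$. Given $\ell=n^A$ examples from a separable distribution on rational points, find a rational $\boldsymbol\theta$ such that some $h\in\mathcal H_{\boldsymbol\theta}(S)$ has $R^{0\text{-}1}(h)<1/2-\varepsilon$. An algorithm solves the problem if, for all large $n$ and all such distributions, it succeeds with probability at least $1/2$.

The algorithm does not have to find $h$. The randomized exponential time hypothesis (ETH) states that randomized algorithms need time $2^{\Omega(N)}$ for 3-Sat with $N$ clauses (see Impagliazzo et al., 2001).

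**Theorem 2.3.** *For all $A$ and $\varepsilon$ as above, there is a deterministic polynomial-time map from 3-CNF formulas to distributions $D$ with the following properties. Each $D$ is uniform on an explicit list of labelled points in $[-1,1]^n$ whose coordinates have $O(\log n)$ bits.*

*(a) If the formula is satisfiable, then $D$ is separable.*

*(b) If it is not, then with probability at least $1-\varepsilon$ over a sample $S$ of size $\ell=n^A$,*

$$R^{0\text{-}1}(h)\ge\tfrac12-\varepsilon\qquad\text{for all }\boldsymbol\theta\in[0,\infty)^n\text{ and all }h\in\mathcal H_{\boldsymbol\theta}(S).$$

*Moreover, no randomized polynomial-time algorithm solves Select-Gauss unless NP = RP. Under the randomized ETH, for every $c>0$, none solves it in time $2^{n^{1-c}}$ times a polynomial in the input size.*

We apply the theorem to two common criteria. For $L\in\{\text{ramp},\text{hinge}\}$, let

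$$\mathrm{MB}^L(S)=\inf_{\boldsymbol\theta,\ f\in\mathcal F_{\boldsymbol\theta}}\Big(R_S^L(f)+\frac{2\|f\|_{\boldsymbol\theta}}{\sqrt\ell}\Big).$$

Thus $\mathrm{MB}^{\rm ramp}(S)$ is the infimum of the sum of the first two terms in Theorem 2.1 over $\boldsymbol\theta,\lambda,\rho$ and $f$. It is at most $\mathrm{MB}^{\rm hinge}(S)$.

For the radius-margin criterion of Chapelle et al. (2002), let $\mathbf K_{\boldsymbol\theta}$ be the Gram matrix of $S$, and let $C\in(0,\infty]$. Take vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_\ell$ with Gram matrix $\mathbf K_{\boldsymbol\theta}+\mathbf I/C$, and let $r$ be the radius of the smallest ball containing them. Define $\mathrm{RM}(S)$ as the infimum of $r^2\|\boldsymbol w\|^2$ over all $\boldsymbol\theta,C,\boldsymbol w,b$ with $y_i(\langle\boldsymbol w,\boldsymbol\phi_i\rangle+b)\ge1$ for all $i$.

**Corollary 2.4.** *For every $0<\varepsilon<1/4$, it is NP-hard under randomized reductions to distinguish samples with*

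$$\mathrm{MB}^{\rm hinge}(S)\le\ell^{-1/2+\varepsilon}\quad\text{and}\quad\mathrm{RM}(S)\le\ell^{\varepsilon}$$

*from samples with*

$$\mathrm{MB}^{\rm ramp}(S)\ge\tfrac12-\varepsilon\quad\text{and}\quad\mathrm{RM}(S)\ge\ell^{1-\varepsilon}.$$

## 3 REDUCTION OF LABEL-COVER TO SELECT-GAUSS

We first recall Label-Cover. We then transform its instances into distributions, transform scaling factors back into lists of symbols, and analyze the two transformations.

### 3.1 Label-Cover

**Definition 3.1** (Label-Cover)**.** An instance consists of a bipartite graph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. Parallel edges are allowed. An assignment $\sigma:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The *value* of the instance is the largest fraction of edges satisfied by one assignment.

**Theorem 3.2.** *For every $\gamma>0$ there are a constant $q$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to Label-Cover instances with $|\Sigma|=q$ and $N^{1+o(1)}$ vertices and edges. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\gamma$.*

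The gap is due to Arora et al. (1998) and Raz (1998), and the size bound to Moshkovitz and Raz (2010).

### 3.2 The instance transformation

Put $g=21(2A+1)$, and take an instance from Theorem 3.2 with $\gamma=\varepsilon/g^2$. There is one feature $(w,a)$ for each vertex $w$ and each symbol $a$. We add dummy features to reach dimension

$$n=q|U\cup V|+|E|+n_0,$$

where $n_0$ is a sufficiently large constant. Set

$$\ell=n^A,\qquad T=\lceil n^{1/21}\rceil,\qquad p=2T^7,\qquad Q=n^{A+1}.$$

Asymptotic notation refers to $n\to\infty$ with $A$ and $\varepsilon$, and hence $g$ and $q$, fixed. It is uniform in the instance, the sample, the scaling factors and all coefficients. The choice of $n_0$ therefore makes each $o(1)$ term as small as needed.

For $0\le k<p$, the *stripe* $I_k=[k/p,(k+\frac18)/p)$ has *sign* $(-1)^k$. An example from $D$ is drawn as follows.

1. Choose an edge $e=(u,v)$, a label $y\in\{-1,1\}$ and $\boldsymbol s\in\{-1,1\}^\Sigma$, uniformly and independently. Call $u$, $v$ and their $2q$ features *active*.
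2. Give feature $(u,a)$ the sign $y\,s_{\pi_e(a)}$, and give feature $(v,a)$ the sign $s_a$.
3. Independently for each active feature, choose a uniformly random stripe $I_k$ of its sign. Choose its value uniformly from the $Q$ points $k/p+i/(8pQ)$, $0\le i<Q$.
4. Set all other features to $-1$.

There are polynomially many equally likely outcomes, so $D$ can be listed in polynomial time. For the analysis we also use the distribution $\tilde D$, in which the value in step 3 is uniform on the whole stripe.

To *flip* a value $x\in[0,1)$ means to replace it by $x+(-1)^{\lfloor px\rfloor}/p$. Since $p$ is even, this is a measure-preserving involution of $[0,1)$ that exchanges $I_{2k}$ and $I_{2k+1}$.

### 3.3 The solution transformation

Given $\boldsymbol\theta$, let the *list* $L_w$ of a vertex $w$ consist of the $\min(g,q)$ symbols $a$ with the largest $\theta_{(w,a)}$, with ties broken in a fixed order. An edge $e=(u,v)$ is *covered* if $\pi_e(a)\in L_v$ for some $a\in L_u$. Let $\operatorname{cov}(\boldsymbol\theta)$ be the fraction of covered edges.

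Choosing a random symbol from each list satisfies each covered edge with probability at least $1/g^2$. Hence

$$\text{value}\le\gamma\quad\Longrightarrow\quad\operatorname{cov}(\boldsymbol\theta)\le\varepsilon\ \text{ for all }\boldsymbol\theta.\tag{1}$$

### 3.4 Analysis of the reduction

**Lemma 3.3.** *If the instance has value 1, then $D$ is separable.*

*Proof.* Let $\sigma$ satisfy all edges. Give the features $(w,\sigma(w))$ the scaling factor $4p^2$, and give all others the factor 0. For adjacent $u,v$ and $0\le k,k'<p$, define a center with value $k/p$ at $(u,\sigma(u))$, value $k'/p$ at $(v,\sigma(v))$, and value $-1$ elsewhere. Let $f_0$ be the sum of the kernel functions at these at most $np^2$ centers, with coefficients $(-1)^{k+k'}$.

Consider an example from $e=(u,v)$ whose two selected active features lie in $I_k$ and $I_{k'}$. Then

$$(-1)^{k+k'}=y\,s_{\pi_e(\sigma(u))}s_{\sigma(v)}=y,$$

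and the corresponding center has kernel value at least $e^{-1/8}>0.88$. For $0\le t\le1/8$ we have $\sum_{d\in\mathbb Z\setminus\{0\}}e^{-4(d-t)^2}<0.07$. The other centers of the pair $(u,v)$ thus have total kernel value below $1.07^2-1<0.15$. The centers of other pairs differ from the example by at least 1 in a selected feature, and contribute at most $np^2e^{-4p^2}=o(1)$. Hence $yf_0(\boldsymbol x)\ge1/2$.

The same estimates bound each row sum of the Gram matrix of the centers by 2. So $f=2f_0$ has $\|f\|_{\boldsymbol\theta}^2\le8np^2=O(n^{5/3})$, which is at most $n^2$. □

For the converse we need a standard inequality of Remez type, which we prove for completeness.

**Lemma 3.4.** *Let $P$ be a real polynomial in $k$ variables, of degree at most $d\ge1$ in each, with a coefficient of absolute value at least $\kappa>0$. Let $\boldsymbol\omega$ be uniform on a product of unit intervals contained in $[-1,1]$. Then, for $0<\eta<1$,*

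$$\Pr\big[|P(\boldsymbol\omega)|<\kappa(\eta/11)^{kd}\big]\le k\eta .$$

*Proof.* Let $k=1$ and $\mu=\kappa(\eta/11)^d$. If the set where $|P|<\mu$ has measure greater than $\eta$, it contains $d+1$ points with consecutive gaps at least $\eta/d$. Lagrange interpolation at these points bounds every coefficient of $P$ by

$$\mu\sum_{i=0}^d\frac{2^d}{(\eta/d)^d\,i!\,(d-i)!}\le\mu(4e/\eta)^d<\kappa,$$

a contradiction. For $k>1$, view $P$ as a polynomial in the last variable. Apply the induction hypothesis to the coefficient polynomial that contains the large coefficient, and then apply the case $k=1$. □

The next lemma is the core of the proof. On a line, an expansion with $m$ centers can change sign about $m$ times, and $m$ may be much larger than the number $p$ of stripes. Nevertheless, it cannot follow the stripes along a coordinate if $g$ other coordinates separate the centers and have scaling factors at least as large.

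**Lemma 3.5.** *Number the coordinates of $\mathbb R^{g+1}$ from $0$ to $g$. Let $\boldsymbol z_1,\dots,\boldsymbol z_m\in[-1,1]^{g+1}$, where $1\le m\le n^A$, and suppose that any two of them differ by at least $1/T$ in one of the coordinates $1,\dots,g$. Let $0\le\theta_0\le\min(\theta_1,\dots,\theta_g)$, and let*

$$h=b+\sum_{i=1}^mc_iK_{\boldsymbol\theta}(\boldsymbol z_i,\cdot)$$

*have arbitrary real coefficients. If $\boldsymbol x$ is uniform on $[0,1)^{g+1}$ and $\boldsymbol x^*$ is obtained by flipping $x_0$, then*

$$\Pr[\operatorname{sgn}h(\boldsymbol x)\ne\operatorname{sgn}h(\boldsymbol x^*)]=o(1).$$

*Proof.* The claim is trivial if $\theta_0=0$ or if all coefficients vanish. We show that a single term usually decides the sign when $\theta_0$ is large, and that a piecewise polynomial of low degree does so otherwise.

**Case 1: $\theta_0\ge T^3$.** Multiply $h$ by $\exp(\sum_j\theta_jx_j^2)$ and omit the terms with coefficient zero. The result is a sum of at most $m+1$ terms $\pm e^{\psi_i(\boldsymbol x)}$. For a center, $\psi_i$ is affine with $\partial_j\psi_i=2\theta_jz_{ij}$. For the offset, $\psi_0(\boldsymbol x)=\log|b|+\sum_j\theta_jx_j^2$, so $\partial_j\psi_0=2\theta_jx_j$. All these functions are convex, and so is their maximum $\Psi$. Put

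$$\Delta=\frac{4\theta_0}p+\log m,\qquad t=\frac{\Delta T}{\theta_0}=O\Big(\frac{\log n}{T^2}\Big).$$

We may assume $t\le1$.

The flip changes each $\psi_i$ by at most $2\theta_0/p$. If one $\psi_i(\boldsymbol x)$ exceeds all others by more than $\Delta$, its term outweighs the sum of the others at both $\boldsymbol x$ and $\boldsymbol x^*$, and the sign does not change.

Otherwise one of the functions equals $\Psi(\boldsymbol x)$ at $\boldsymbol x$, and a second is at least $\Psi(\boldsymbol x)-\Delta$. Except with probability $m(2/T)^g=o(1)$, the point $\boldsymbol x$ differs from every center by at least $1/T$ in one of the coordinates $1,\dots,g$. Then for some $j\ge1$ the derivatives $\partial_j$ of the two functions at $\boldsymbol x$ differ by at least $2\theta_j/T$.

Let $\boldsymbol e_j$ be the $j$th unit vector. Bound $\Psi(\boldsymbol x+t\boldsymbol e_j)$ from below by the tangent of the function with the larger derivative, and $\Psi(\boldsymbol x-t\boldsymbol e_j)$ by the tangent of the other. Since $\theta_j\ge\theta_0$, this gives

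$$G_j(\boldsymbol x):=\Psi(\boldsymbol x+t\boldsymbol e_j)+\Psi(\boldsymbol x-t\boldsymbol e_j)-2\Psi(\boldsymbol x)\ge\frac{2\theta_jt}T-\Delta\ge\frac{\theta_jt}T.\tag{2}$$

By convexity, $G_j\ge0$ everywhere. As a function of $x_j\in[-1,2]$ alone, $\Psi$ is $4\theta_j$-Lipschitz. Therefore

$$\int_0^1G_j\,dx_j=\int_0^t\big[\Psi(1+a)-\Psi(1+a-t)-\Psi(a)+\Psi(a-t)\big]\,da\le8\theta_jt^2 .$$

By Markov's inequality, (2) holds with probability at most $8tT=o(1)$. Summing over $j=1,\dots,g$ settles this case.

**Case 2: $0<\theta_0<T^3$.** Put $\tau=\min(\theta_0,1)$ and $r_j=1/\lceil\theta_j/\tau\rceil$. Since $\theta_j\ge\tau$, the numbers $\lambda_j=\theta_jr_j$ lie in $[\tau/2,\tau]$. Also $r_0\ge T^{-3}$. Partition $[0,1)^{g+1}$ into boxes with side lengths $r_0,\dots,r_g$.

Fix a box, and choose a point $\boldsymbol\xi$ in it with $|\xi_0-z_{i0}|\ge r_0/(4m)$ for all $i$. Write $x_j=\xi_j+r_j\omega_j$ and $\boldsymbol\zeta_i=\boldsymbol z_i-\boldsymbol\xi\in[-2,2]^{g+1}$. Then $\boldsymbol\omega$ ranges over a product of unit intervals in $[-1,1]$. Up to a positive factor, $h(\boldsymbol x)$ equals

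$$F(\boldsymbol\omega)=\hat b\exp\Big(\sum_{j=0}^g\lambda_jr_j\omega_j^2\Big)+\sum_{i=1}^m\hat c_i\exp\Big(2\sum_{j=0}^g\lambda_j\zeta_{ij}\omega_j\Big).$$

Here $\hat b$ and $\hat c_i$ are $b$ and $c_iK_{\boldsymbol\theta}(\boldsymbol z_i,\boldsymbol\xi)$, rescaled by a common positive number so that the largest has absolute value 1.

Every exponent is $O(\tau)$. Put $J=T^3$, and replace each exponential $e^u$ by $\sum_{k<J}u^k/k!$. This gives a polynomial $P$ of degree at most $2J$ with

$$|F-P|\le\tau^Je^{O(J)}/J!\quad\text{on the box.}\tag{3}$$

We claim that $P$ has a coefficient of absolute value at least $\tau^Je^{-O(J)}$. If $|\hat b|\ge2\sum_i|\hat c_i|$, the constant coefficient has absolute value at least $1/2$. Otherwise $\max_i|\hat c_i|\ge1/(2m)$. In that case put $a_i=\hat c_i\zeta_{i0}$, and renumber the centers so that $|a_1|$ is largest. Then $|a_1|\ge r_0/(8m^2)$. Define

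$$W(\boldsymbol\zeta)=\Big(1-\frac1{4g}\sum_{j=1}^g(\zeta_j-\zeta_{1j})^2\Big)^d,\qquad d=\lceil4gT^2\log(2m)\rceil=O(T^2\log T).$$

We have $W(\boldsymbol\zeta_1)=1$, and the separation of the centers gives $0\le W(\boldsymbol\zeta_i)\le1/(2m)$ for $i>1$. Thus $|\sum_ia_iW(\boldsymbol\zeta_i)|\ge|a_1|/2$. The absolute values of the coefficients of $W$ sum to at most $(1+9/4)^d\le4^d$. Hence some multi-index $\beta=(\beta_1,\dots,\beta_g)$ of total degree at most $2d$ satisfies

$$\Big|\sum_{i=1}^ma_i\prod_{j=1}^g\zeta_{ij}^{\beta_j}\Big|\ge\frac{r_0}{16m^24^d}.$$

For large $n$ we have $2d+1<J$. The offset term is even in $\omega_0$, so the coefficient of $\omega_0\prod_{j\ge1}\omega_j^{\beta_j}$ in $P$ is exactly

$$2\lambda_0\prod_{j=1}^g\frac{(2\lambda_j)^{\beta_j}}{\beta_j!}\cdot\sum_{i=1}^ma_i\prod_{j=1}^g\zeta_{ij}^{\beta_j}.$$

Its absolute value is at least $\tau^{2d+1}r_0/(16m^24^d(2d)!)$. Since $\tau\le1$ and $d\log d=o(J)$, the claim follows.

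Fix a constant $0<\eta<1$. By Lemma 3.4, $|P|\ge\tau^Je^{-O(J)}$ outside a fraction $(g+1)\eta$ of the box, where the implied constant now depends on $\eta$. For large $n$ this exceeds the error in (3), uniformly in $\tau$, because $J!$ grows faster than every exponential. So outside an exceptional set of total measure at most $(g+1)\eta$, the polynomial of the box containing $\boldsymbol x$ is non-zero and has the sign of $h(\boldsymbol x)$.

The probability that $\boldsymbol x$ or $\boldsymbol x^*$ is exceptional is at most $2(g+1)\eta$. If neither is exceptional and the signs differ, then a box boundary or a zero of $P$ lies between them. A line in direction $\boldsymbol e_0$ meets at most $T^3$ boxes. In each of them, $P$ has at most $2J$ zeros on the line, unless the whole segment is exceptional. A given point lies between $x_0$ and $x_0^*$ with probability at most $2/p$. The probability of a sign change is therefore at most

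$$2(g+1)\eta+\frac{2T^3(2J+1)}p=2(g+1)\eta+O(1/T).$$

As $\eta$ was arbitrary, the lemma follows. □

Call a sample *spread* if the following holds for every vertex $w$, every set of $g$ features of $w$, and every two examples in which $w$ is active: the two examples differ by at least $1/T$ in one of these features.

**Lemma 3.6.** *A sample of size $\ell$ from $D$ is spread with probability $1-o(1)$.*

*Proof.* Condition on one example and on step 1 for a second example. The active features of the second are then independent. Each lies in a uniformly random one of $p/2$ stripes with spacing $2/p$. It is therefore within $1/T$ of a given value with probability at most $2/T+4/p\le4/T$. A union bound over pairs of examples, active vertices and sets of features gives failure probability at most $\ell^2\,2^{q+1}(4/T)^g=O(1/n)$. □

**Lemma 3.7.** *If $S$ is spread, then all $\boldsymbol\theta$ and all $h\in\mathcal H_{\boldsymbol\theta}(S)$ satisfy*

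$$R^{0\text{-}1}(h)\ge\frac{1-\operatorname{cov}(\boldsymbol\theta)}2-o(1).$$

*Proof.* We first bound the risk under $\tilde D$, conditioned on an uncovered edge $e=(u,v)$. Obtain $\boldsymbol x'$ from $\boldsymbol x$ by flipping the features

$$\{(u,a)\mid\pi_e(a)\in L_v\}\ \cup\ \{(v,a)\mid a\notin L_v\}.$$

The resulting signs are those that step 2 produces when $y$ is negated and $s_a$ is negated for every $a\notin L_v$. Hence $(\boldsymbol x',-y)$ has the same conditional distribution as $(\boldsymbol x,y)$. If $h$ has the same sign at $\boldsymbol x$ and $\boldsymbol x'$, it misclassifies one of these two examples. Its conditional risk is thus at least

$$\tfrac12\Pr[\operatorname{sgn}h(\boldsymbol x)=\operatorname{sgn}h(\boldsymbol x')].\tag{4}$$

Perform the at most $2q$ flips one at a time. The stripes of each sign have total length $1/16$, so the active features of each intermediate point have joint density at most $16^{2q}=O(1)$ on $[0,1)^{2q}$. To show that (4) is $1/2-o(1)$, it suffices to show that each single flip changes the sign of $h$ on a subset of this cube of measure $o(1)$.

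Let $(w,a)$ be a flipped feature. Because $e$ is uncovered, $a\notin L_w$, and so $|L_w|=g$. Fix all features except $(w,a)$ and the $g$ listed features of $w$. Since $K_{\boldsymbol\theta}$ is a product over features, $h$ becomes a kernel expansion in $g+1$ variables, and $(w,a)$ has the smallest scaling factor among them. The centers are the projections of the training points. Those in which $w$ is inactive all equal $(-1,\dots,-1)$, and we merge them into one center. As $S$ is spread, Lemma 3.5 applies. Integrating over the fixed active features gives the required bound. Averaging over edges proves the lemma for $\tilde D$.

It remains to pass to $D$. On any axis-parallel line, $h$ is constant or has at most $2\ell$ zeros (cf. Schmitt, 2002; Bengio et al., 2005). Indeed, its derivative along the line is a positive function times a sum of at most $\ell$ exponentials with affine coefficients. By Rolle's theorem, such a sum vanishes identically or has at most $2\ell-1$ zeros.

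An example from $D$ arises from one of $\tilde D$ by rounding the active features down to the grid, one at a time. A rounding changes the sign of $h$ only if its grid cell contains one of these zeros, which has probability at most $2\ell/Q$. So the two risks differ by at most $4q\ell/Q=o(1)$. □

*Proof of Theorem 2.3.* Part (a) is Lemma 3.3. Part (b) follows from (1) and Lemmas 3.6 and 3.7.

Suppose that an algorithm solves Select-Gauss. Given a formula, construct $D$, draw $S$, run the algorithm, and accept if its output has $\operatorname{cov}(\boldsymbol\theta)>\varepsilon$. This test only requires sorting the scaling factors. By (1), an unsatisfiable formula is never accepted. For a satisfiable formula, with probability at least $1/2-o(1)$ the algorithm succeeds and $S$ is spread. Lemma 3.7 then gives $\operatorname{cov}(\boldsymbol\theta)\ge2\varepsilon-o(1)>\varepsilon$.

A polynomial-time algorithm would therefore put 3-Sat in RP. Since $n=N^{1+o(1)}$, an algorithm with running time $2^{n^{1-c}}\operatorname{poly}(n)$ would decide 3-Sat in randomized time $2^{o(N)}$. □

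## 4 QUANTITATIVE ANALYSIS

We now derive the gaps for the two generalization bounds and compare them with what is trivially achievable.

*Proof of Corollary 2.4.* Apply Theorem 2.3 with $A>2/\varepsilon$ and with $\varepsilon/2$ in place of $\varepsilon$, and draw $S$. If the formula is satisfiable, separability gives $\mathrm{MB}^{\rm hinge}(S)\le2n/\sqrt\ell\le\ell^{-1/2+\varepsilon}$ and $\mathrm{RM}(S)\le n^2\le\ell^\varepsilon$.

Let the formula be unsatisfiable. We show that, outside events of probability $o(1)$, the conclusion of Theorem 2.3(b) implies both lower bounds. All coordinates in the support of $D$ are multiples of $1/M$, where $M=8pQ$. On this support, each kernel value is a monomial in the numbers $t_j=e^{-\theta_j/M^2}\in(0,1]$, of degree at most $4M^2$ in each.

*The margin bound.* Round each $t_j$ up to a multiple of $1/(4nM^2\ell^3)$. This maps $\boldsymbol\theta$ to an element $\boldsymbol\theta'$ of a fixed set of size $e^{O(n\log n)}$, and changes each kernel value by at most $\ell^{-3}$. In operator norm (Bhatia, 1997, Theorem X.1.1),

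$$\|\mathbf K_{\boldsymbol\theta}^{1/2}-\mathbf K_{\boldsymbol\theta'}^{1/2}\|\le\|\mathbf K_{\boldsymbol\theta}-\mathbf K_{\boldsymbol\theta'}\|^{1/2}\le1/\ell .$$

It suffices to consider $f\in\mathcal F_{\boldsymbol\theta}$ with $\|f\|_{\boldsymbol\theta}\le\sqrt\ell$. Its vector of values on $S$ is $\mathbf K_{\boldsymbol\theta}^{1/2}\boldsymbol u$ for some $\boldsymbol u$ with $\|\boldsymbol u\|\le\|f\|_{\boldsymbol\theta}$. The vector $\mathbf K_{\boldsymbol\theta'}^{1/2}\boldsymbol u$ gives the values of an expansion $f'\in\mathcal H_{\boldsymbol\theta'}(S)$ without offset. It satisfies $\|f'\|_{\boldsymbol\theta'}\le\|f\|_{\boldsymbol\theta}$, and $|f-f'|\le\ell^{-1/2}$ on $S$.

Apply Theorem 2.1 with $\rho=1$, taking a union bound over all $\boldsymbol\theta'$ and all integers $1\le\lambda\le\lceil\sqrt\ell\rceil$. With probability $1-o(1)$, simultaneously for all $\boldsymbol\theta$ and all such $f$,

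$$R^{0\text{-}1}(f')\le R_S^{\rm ramp}(f)+\frac{2\|f\|_{\boldsymbol\theta}}{\sqrt\ell}+O\Big(\sqrt{\frac{n\log n}\ell}\Big).$$

The left side is at least $1/2-\varepsilon/2$, so $\mathrm{MB}^{\rm ramp}(S)\ge1/2-\varepsilon$.

*The radius-margin criterion.* Suppose that $r^2\|\boldsymbol w\|^2<\ell^{1-\varepsilon}$ for some feasible $\boldsymbol\theta,C,\boldsymbol w,b$. Both labels occur with probability $1-o(1)$, and then $b'=\langle\boldsymbol w,\boldsymbol\phi_1\rangle+b$ satisfies $|b'|\le2r\|\boldsymbol w\|$. The vectors $(\boldsymbol\phi_i-\boldsymbol\phi_1,2r)$ have squared norm at most $8r^2$. They are separated with functional margin 1 by $(\boldsymbol w,b'/(2r))$, which has squared norm at most $2\|\boldsymbol w\|^2$. The perceptron therefore separates them after at most $16r^2\|\boldsymbol w\|^2$ updates (Novikoff, 1962).

Put $k=\lfloor16\ell^{1-\varepsilon}\rfloor+1$. We obtain a kernel expansion over $k$ training points that classifies all other training points correctly, since the term $\mathbf I/C$ does not enter the predictions on those points. Its risk is at least $1/4$.

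Such an expansion is unlikely to exist. Fix $k$ indices and condition on their examples. At each of the polynomially many support points of $D$, the value of an expansion is a polynomial of degree at most $4nM^2+1$ in the $n+k+1$ variables $t_j,\alpha_i,b$. Any $m$ polynomials of degree at most $d$ in $v$ variables have at most $(8edm)^v$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). So the expansions induce $e^{O((n+k)\log n)}$ classifiers on the support. A classifier with risk at least $1/4$ is correct on the remaining examples with probability at most $(3/4)^{\ell-k}$. The total probability is at most

$$\ell^k\,e^{O((n+k)\log n)}\,(3/4)^{\ell-k}=o(1).\qquad\square$$

**The gaps are essentially optimal.** The choice $f=0$ gives $\mathrm{MB}^L(S)\le1$, and $|f|\le\|f\|_{\boldsymbol\theta}$ gives $\mathrm{MB}^L(S)\ge2/\sqrt\ell$ for $\ell\ge4$. Similarly, $1\le\mathrm{RM}(S)\le\ell$ when both labels occur, where the upper bound follows by letting $C\to0$. The approximation factors $\sqrt\ell$ and $\ell$ are thus available without any optimization. Corollary 2.4 excludes improving either by a fixed power of $\ell$.

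**Exhaustive search is nearly optimal.** On our satisfiable instances, one can try all $2^n$ vectors in $\{0,4p^2\}^n$ and keep one that separates $S$ with norm at most $n$. By Theorem 2.1 and a union bound, the resulting risk is $O(n/\sqrt\ell)$ with high probability. For $A\ge3$ the sample therefore contains enough information, and the time $2^n\operatorname{poly}(n)$ nearly matches the lower bound of Theorem 2.3.

**The difficulty lies in selecting the kernel.** Suppose that the graph has no parallel edges, as in the instances obtained by parallel repetition (Raz, 1998). For each edge $e=(u,v)$, fix any symbol $a$ and form the alternating sum from Lemma 3.3 on just the two features $(u,a)$ and $(v,\pi_e(a))$. By the same estimates, twice the sum of these functions over all edges has functional margin at least 1. For the average of all $\binom n2$ two-feature Gaussian kernels with scaling factors $4p^2$, its squared norm is at most $\binom n2\cdot8np^2\le n^4$. This fixed kernel therefore learns $D$ in polynomial time, whether or not the formula is satisfiable.

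## 5 DISCUSSION AND CONCLUSION

Maibing and Igel (2015) suggested that model selection based on generalization bounds may be hard. For Gaussian kernels with individual scaling factors, we have shown that it is, even with a convex loss and noise-free, separable data. Sharper bounds cannot remove this hardness. By Theorem 2.3, any criterion whose minimizer is guaranteed to beat guessing on separable distributions is itself hard to minimize. Likewise, unless NP = RP, every polynomial-time procedure based on cross-validation, likelihood or gradient descent fails on some separable distributions.

The result concerns the worst case, and it needs a growing number of scaling factors. It does not address tuning a single bandwidth. Its proof uses that the centers are training points and that the kernel is a product of one-dimensional Gaussians. Whether the same statement about the risk holds for full covariance matrices, or for Laplace and Matérn kernels, is left open. The last observation of section 4 raises a further question: how efficiently can sums of Gaussian kernels on few features compete with the best scaling factors on arbitrary distributions?
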